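\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tR}{\tilde R}
\newcommand{\hR}{\hat R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Alternating Deep CFR Can Be Maximally Exploitable\\ at Vanishing Approximation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Deep Counterfactual Regret Minimization (Deep CFR)} replaces the regret table of CFR with a fitted model. Its guarantee bounds regret by the model's excess loss, and this has been read as convergence to an approximate equilibrium. This paper shows that no such convergence guarantee holds for the published algorithm, in which the players update alternately. In rock-paper-scissors with a tie-break, an arbitrarily small, vanishing perturbation of the exact table leaves total regret bounded above and, with high probability, drives exploitability to the largest possible value. In a second game, exact least squares on five linear features has excess loss at most $1/t^2$ on iteration $t$ and is almost maximally exploitable throughout. The rate is sharp: excess loss $o(1/t^2)$ implies convergence. The failure can be removed by changing what is played when no predicted regret is positive. However, under worst-case errors with excess loss $\epsilon$, the best asymptotic exploitability that any such change can guarantee in games with $N$ pure strategies is $\epsilon^{\Theta(1/N)}$, up to game-dependent factors. All results concern two-player zero-sum games and memories that keep every sample.
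\end{abstract}

\section{Introduction}

Large imperfect-information games are usually solved by regret minimization in self-play. In a two-player zero-sum game the justification has two steps. Each player's average regret is shown to be small, and a folk theorem then converts the two regrets into a bound on the exploitability of the average strategies.

Deep CFR \citep{BLGS19} brought neural networks to this approach. It samples counterfactual regrets, fits a model to them, and applies regret matching to the predictions. Its main theorem carries out the first step: asymptotic average regret is bounded by a function of the excess regression loss that vanishes with that loss. From this the authors conclude that the algorithm approaches an approximate Nash equilibrium.

Two details of Deep CFR bear on the second step. The players update \emph{alternately}, so their regrets are measured on different strategy profiles and the folk theorem does not apply. In addition, when no predicted regret is positive, the algorithm plays the action with the highest prediction, a choice that lowered exploitability in the authors' experiments. We call the rule used in this situation the \emph{fallback}. With exact regrets, alternation is sound and the fallback is never used again once a regret becomes positive \citep{BMS19}.

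This paper determines what happens with approximate regrets. We prove that no function of the excess loss that vanishes at zero bounds the exploitability of Deep CFR, even if the function may depend on the game. Restoring the usual uniform fallback does not help. We then give a fallback that does admit such a bound, and show that its exponent is optimal among all fallbacks up to a constant factor. Table~\ref{tab:summary} summarizes the results. They are worst-case statements, and we do not claim that networks trained on poker make the errors used here.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Updates & Fallback & Matrix games & Extensive-form games\\
\midrule
Simultaneous (prior work) & any & $O(\epsilon^{1/4})$ & $O(\epsilon^{1/4})$\\
\midrule
Alternating (Deep CFR) & argmax & $\epsilon^{\Theta(1/N)}$ & $\Delta$\\
Alternating & uniform & $\ge\Delta/8$ & $\ge\Delta/8$\\
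Alternating & best possible & $\epsilon^{\Theta(1/N)}$ & $\epsilon^{\Theta(1/N)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case limit superior of exploitability when the excess loss never exceeds $\epsilon$. Here $\Delta$ is the payoff range and $N$ is the number of pure strategies. Powers of $\epsilon$ hide game-dependent factors.}
\label{tab:summary}
\end{table}

\section{Notation and Background}

We consider finite two-player zero-sum extensive-form games with perfect recall. Player 1 receives $u$, player 2 receives $-u$, and $\Delta$ is the range of $u$. The set of all information sets (infosets) is $\mathcal I$, and $|A|$ is the largest number of actions at an infoset. The two players together have $N$ pure strategies. In a \emph{matrix game} each player has a single infoset. The \emph{total exploitability} of a profile $(x,y)$ is $\max_{x'}u(x',y)-\min_{y'}u(x,y')$, which is at most $\Delta$.

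\subsection{Deep CFR}

Iteration $t$ has weight $w_t$, where either $w_t=1$ for all $t$ or $w_t=t$ for all $t$. \citet{BLGS19} analyze the first choice and run the second. With $W_t=\sum_{s\le t}w_s$, both satisfy $w_t/W_t\le2/t$ and $W_\tau/W_t\le\tau/t$ for $\tau\le t$. Starting from strategies $x^1,y^1$, iteration $t$ has two steps.
\begin{enumerate}
\item Player 1 makes $K$ traversals under $(x^t,y^t)$, fits a model $V_1^t$, and derives $x^{t+1}$ from it.
\item Player 2 makes $K$ traversals under $(x^{t+1},y^t)$, fits a model $V_2^t$, and derives $y^{t+1}$ from it.
\end{enumerate}
Traversals use external sampling \citep{LWZB09}: the traverser tries each of its own actions, and all other moves are sampled. At each of its infosets that is visited, the traverser stores the vector of \emph{advantages}, that is, the sampled value of each action minus the sampled value of its current strategy. A sample from iteration $t$ has weight $w_t/K$. As in the theorem of \citet{BLGS19}, memories are large enough that no sample is discarded.

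Let $\nu^t(I)$ be the total weight of the samples at $I$ after iteration $t$, and let $\tR^t(I)$ be their weighted sum. The mean squared error is minimized by the \emph{exact table} $V_*^t(I)=\tR^t(I)/\nu^t(I)$. The \emph{excess loss} of player $p$ is the loss of $V_p^t$ minus that of the exact table:
\begin{equation}
\epsilon_p^t=\frac{\sum_I\nu^t(I)\,\|V_p^t(I)-V_*^t(I)\|_2^2}{\sum_I\nu^t(I)},
\label{eq:loss}
\end{equation}
where the sums run over the visited infosets of $p$. We write $\epsilon^t=\max_p\epsilon^t_p$. The parameter $\epsilon_{\mathcal L}$ of \citet{BLGS19} is an upper bound on all the $\epsilon^t$. A \emph{trainer} is any rule that produces the models from the history of the run.

At an infoset where some prediction is positive, actions are played in proportion to the positive parts of the predictions. Otherwise a fallback is used. The \emph{argmax} fallback of Deep CFR plays the action with the largest prediction, with ties broken in a fixed order. The \emph{uniform} fallback plays all actions with equal probability.

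\subsection{Regret and Exploitability under Alternation}

The output $(\bar x^T,\bar y^T)$ is the pair of $w_t$-weighted mixtures of $x^{t+1}$ and of $y^t$ over $t\le T$. These are the strategies that Deep CFR writes to its strategy memory. We compute the mixtures exactly, so no error comes from the policy network. Their total exploitability is $G^T$.

Let $R^T(I,a)$ be the weighted counterfactual regret and $R_p^T$ the weighted total regret of player $p$ \citep{ZJBP07}. Both are measured on the profiles that the player traverses. The definitions give the identity of \citet{BMS19}:
\begin{equation}
W_TG^T=R_1^T+R_2^T-\sum_{t\le T}w_t\big(u(x^{t+1},y^t)-u(x^t,y^t)\big).
\label{eq:folk}
\end{equation}
With simultaneous updates the last sum is absent.

\section{Related Work}

The closest work is that of \citet{FKS19}, who observed that the folk theorem fails under alternation. They give a period-two sequence of strategies in a $2\times2$ game with zero regret and constant exploitability. The period-two pattern in our examples is theirs. Their sequence is specified by hand, and \citet{BMS19} showed that exact CFR and CFR$^+$ never behave this way, because every term of the sum in \eqref{eq:folk} is then nonnegative. \citet{BLGS19} cite both papers as complications for the theory. We show that Deep CFR itself generates such sequences, find how small an error suffices, and identify the role of the fallback.

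Recent work proves $O(1/T)$ convergence for alternating predictive variants of regret matching \citep{NAZS26,SK26}. Those analyses assume exact regrets. In the other direction, regret bounds under function approximation are due to \citet{WMBB15}, \citet{Morrill16} and \citet{DMWB20}, who pass to exploitability through the folk theorem. Their argument gives the first row of Table~\ref{tab:summary}, as we recall in Appendix~\ref{app:review}.\footnote{\citet{BLGS19} state their regret bound with $\epsilon^{1/2}$. We use only the exponent $1/4$. The difference has no bearing on our examples, in all of which $\limsup_T R_p^T/W_T\le0$.}

Our results on general fallbacks rest on a two-way comparison with fictitious play. The lower bound embeds the slow run of \citet{DP14} in Deep CFR. The upper bound treats a regret-based method as perturbed fictitious play, an idea found in \citet{VZ13}. Fictitious play with vanishing slack is known to converge in zero-sum games \citep{LC06}. We need a rate, and obtain it by adapting the induction of \citet{Robinson51} and \citet{Shapiro58}.

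\section{Description of the Counterexamples}

Unless stated otherwise, every result holds for every $K\ge1$, both weightings and arbitrary initial strategies. Throughout, $\epsilon,\rho\in(0,1)$ are arbitrary. The meaning of ``sufficiently large $\tau$'' may depend on all of these choices and on the game. The rules of the games are collected in Appendix~\ref{app:rules}, and the proofs are in Appendix~\ref{app:proofs}.

\subsection{A Perturbed Table}

The game TRPS is rock-paper-scissors in which a rock-rock tie is settled by matching pennies. A player who picks rock goes on to pick a coin in $\{+1,-1\}$. Each player therefore has two infosets and a table with five entries, and $\Delta=2$.

\begin{theorem}
\label{th:main}
Run Deep CFR with the argmax fallback on TRPS. Let the trainer return the exact table for $t<\tau$. For $t\ge\tau$ let it return the exact table with $\sqrt\epsilon\,\tau/(2t)$ subtracted from the entries for paper, scissors and the coin $(-1)^t$. Then
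\[
\epsilon^t\le\epsilon\min\{1,\tau^2/t^2\}\quad\text{for all }t.
\]
If $\tau$ is sufficiently large, then with probability at least $1-\rho$ both players pick rock on every iteration after $\tau$, their total regrets satisfy $R_p^T\le R_p^\tau$ for all $T\ge\tau$, and $G^T\to\Delta$.
\end{theorem}

The game does not depend on $\epsilon$, and the perturbation is fixed in advance. It may begin after the run has come arbitrarily close to equilibrium.

The mechanism is as follows. Both players alternate their coins. Player 1 traverses while the coins match and records a win. It then updates and flips its coin, so player 2 traverses while the coins differ and also records a win. The two coins have almost equal average regrets, which tend to $-1$. The argmax fallback chooses between them on a difference of order $1/t$, so an error of that order sustains the alternation. At the root, the stored data say that rock always wins, and an accurate model repeats this. No improvement of the regret bound can rule this out, because regret has already stopped growing.

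The failure does not rely on exact ties among the payoffs.

\begin{corollary}
\label{cor:open}
For every $\eta\in(0,1)$ there is a nonempty open set of payoff functions on the tree of TRPS, all within $\eta$ of the original, with the following property. For each of them, all $\epsilon,\rho$ and all sufficiently large $\tau$, there is a trainer with $\epsilon^t\le\epsilon\min\{1,\tau^2/t^2\}$ under which the argmax fallback has $\liminf_TG^T\ge2-2\eta$ with probability at least $1-\rho$.
\end{corollary}

\subsection{Exact Least Squares}

The errors in Theorem~\ref{th:main} are chosen by us. The next example shows that an optimal fit can produce such errors when one parameter is shared between two infosets. In the game $\mathrm{RP}_\eta$ each player picks rock or paper at an infoset $I_0$. It then picks a coin $a\in\{+1,-1\}$, at $I_1$ after rock or at $I_2$ after paper. Paper is optimal and $\Delta=2$. Each player uses the linear model
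\begin{equation}
V(I_0,\text{rock})=\theta_1,\quad V(I_0,\text{paper})=\theta_2,\quad
V(I_1,a)=\theta_3+\tfrac\eta2a\theta_5,\quad V(I_2,a)=\theta_4+a\theta_5.
\label{eq:linear}
\end{equation}

\begin{theorem}
\label{th:linear}
Let $0<\eta\le1/4$. Run Deep CFR on $\mathrm{RP}_\eta$ with the argmax fallback, breaking ties toward rock and $+1$. Start from $\theta=0$, and on every iteration fit \eqref{eq:linear} by exact least squares. Then for every $T\ge1$,
\[
\epsilon^T\le1/T^2,\qquad R_1^T\le0,\qquad R_2^T\le0,\qquad G^T\ge2-4\eta.
\]
\end{theorem}

Every iterate in this run picks rock. Storing the iterates instead of training a policy network \citep{Steinberger19}, or averaging them with other weights, leaves the conclusion unchanged.

\subsection{The Uniform Fallback}

The uniform fallback would break the cycle above, but it fails in an even smaller game. Here the trainer reproduces the sequence of \citet{FKS19}, with the uniform strategy in the place of one of their two actions.

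\begin{proposition}
\label{prop:uniform}
Consider the matrix game $\left(\begin{smallmatrix}0&0\\-1&1\end{smallmatrix}\right)$ with the uniform fallback. There is a trainer with $\epsilon^t\le\epsilon$ for all $t$ and $\epsilon^t\to0$ such that, with probability at least $1-\rho$, total regrets are bounded above and $G^T\to1/4$.
\end{proposition}

\section{The Best Guarantee under Alternation}

Both standard fallbacks let a small error change the strategy by a constant at regret vectors far from the origin. We avoid this with the \emph{inverse-square} fallback. If all predictions at $I$ are negative, it plays
\[
\sigma(I,a)\propto V(I,a)^{-2}.
\]
If the largest prediction is zero, it plays an action attaining it. The rule has no parameters. Weights of this form also appear in the bandit algorithm of \citet{AB09}. Their use here is to keep the largest regret at each infoset from becoming very negative.

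\begin{theorem}
\label{th:upper}
Fix a game and a trainer. There is a constant $C$, depending only on the game, such that each of the following holds almost surely.
\begin{enumerate}
\item[(a)] With the inverse-square fallback, $\limsup_t\epsilon^t\le\epsilon$ implies $\limsup_TG^T\le C\epsilon^{1/(8N)}$.
\item[(b)] In a matrix game, the same is true of the argmax fallback.
\item[(c)] With the argmax fallback in any game, $t^2\epsilon^t\to0$ implies $G^T\to0$.
\end{enumerate}
\end{theorem}

Part (c) and Theorem~\ref{th:linear} locate the threshold for the published algorithm: excess loss $o(t^{-2})$ suffices and $O(t^{-2})$ does not. Part (b) shows that Theorem~\ref{th:main} has no analogue in matrix games. Together with Proposition~\ref{prop:uniform}, it also gives a setting in which argmax provably tolerates error better than uniform play, as \citet{BLGS19} observed empirically.

The exponent in part (a) deteriorates with the size of the game. Our last result shows that this happens for every fallback. The game $\mathrm{HS}_n$ is a $2n\times2n$ matrix game, the sum of the $n\times n$ identity game and a game of matching pennies.

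\begin{theorem}
\label{th:any}
For every $n\ge2$ there is a constant $C_n$ such that the following hold on $\mathrm{HS}_n$ for every fallback.
\begin{enumerate}
\item[(a)] There is a trainer with $\epsilon^t\le\epsilon$ for all $t$ such that, with probability at least $1-\rho$, both players have $\limsup_TR_p^T/W_T\le0$ and
\[
\limsup_TG^T\ge\epsilon^{1/(2n)}/C_n.
\]
\item[(b)] If $w_t=1$, there is a trainer with $\epsilon^t\le\epsilon$ for all $t$ such that, with probability at least $1-\rho$, $\epsilon^t=O(t^{-2})$, total regrets are bounded above, and $G^T=\Omega(T^{-1/n})$.
\end{enumerate}
\end{theorem}

The proof uses the coins to move each player's recorded payoff up or down, independently of the other's. This cancels the regret of an arbitrary run of fictitious play, and regret matching can then follow that run with small errors.

Since $\mathrm{HS}_n$ has $N=4n$, the best exponent that a fallback can guarantee for games of this size lies between $1/(8N)$ and $2/N$.

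\section{Conclusions}

Small regression error and small regret do not imply that Deep CFR is near an equilibrium. With alternating updates and the published fallback, exploitability can be maximal while the excess loss decays like $t^{-2}$. The inverse-square fallback restores convergence as the error vanishes, but no fallback achieves an exponent independent of the game. Simultaneous updates do achieve one. They only require collecting both players' traversals before either model is retrained.

We have not analyzed finite reservoirs, and the constant in the exponent $\Theta(1/N)$ remains open. It is also open whether the effect is significant for networks trained by stochastic gradient descent on natural games. This can be measured at little cost. By \eqref{eq:folk}, the part of $G^T$ that regret misses is the sum of the two players' average expected payoffs on their own traversals, and the traversals already sample these payoffs.

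\appendix

\section{Rules for the Games}
\label{app:rules}

In each game player 1 makes all of its moves and then player 2 makes all of its moves. Neither observes the other, and there is no chance. A traversal therefore visits each infoset of the traverser exactly once, so $\nu^t(I)=W_t$. Against a pure strategy, a traversal has no sampling noise. The coins of players 1 and 2 are $c,d\in\{+1,-1\}$.

\paragraph{TRPS.} Each player picks rock, paper or scissors at $I_0$, and after rock picks a coin at $I_1$. Unequal throws pay $1$ to the usual winner. Paper-paper and scissors-scissors pay $0$. Rock-rock pays $u=cd$. Uniform play at both infosets earns $0$ against every strategy, so it is optimal.

\paragraph{$\mathrm{RP}_\eta$.} Each player picks rock or paper and then a coin. With player 1 choosing the row, $u$ is
\[
\begin{array}{c|cc}
&\text{rock}&\text{paper}\\\hline
\text{rock}&cd&-1+2\eta-\eta cd\\
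\text{paper}&1-2\eta-\eta cd&0
\end{array}
\]

\paragraph{$\mathrm{HS}_n$.} In a single move each player picks a pair in $\{1,\dots,n\}\times\{+1,-1\}$, and
\[
u\big((i,c),(j,d)\big)=\mathbf 1[i=j]+4cd.
\]
Uniform play is optimal and the value is $1/n$.

\section{Proofs of Theorems}
\label{app:proofs}

We prove Theorem~\ref{th:upper} first, because the counterexamples use it to control the iterations before $\tau$.

\subsection{Review of Approximate Regret Matching}
\label{app:review}

Fix an infoset $I$, and let $\sigma^t(I)$ be the strategy there under $x^t$ or $y^t$. We omit $I$ when it is clear. We have $\tR^{t}=\tR^{t-1}+w_tg^t$, where $g^t$ is the mean of the $K$ sampled advantage vectors and a traversal that misses $I$ counts as zero. Thus
\begin{equation}
\|g^t\|_\infty\le\Delta,\qquad\ip{\sigma^t}{g^t}=0.
\label{eq:orth}
\end{equation}
The conditional mean of $g^t$ is the instantaneous counterfactual regret \citep{LWZB09}. Hence $Z^t=\tR^t(I,a)-R^t(I,a)$ is a martingale with increments of size at most $2\Delta w_t$. Since $\sum_{s\le t}w_s^2\le2W_t^2/t$, Azuma's inequality gives, for $0\le\tau<t$ and $\xi>0$,
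\begin{equation}
\Pr\big(|Z^t-Z^\tau|>\xi W_t\big)\le2\exp\big(-\xi^2t/(16\Delta^2)\big).
\label{eq:azuma}
\end{equation}
In particular $\tR^t-R^t=o(W_t)$ almost surely.

For every behavioral strategy $\sigma$ of player 1,
\begin{equation}
\sum_{s\le t}w_s\big(u(\sigma,y^s)-u(x^s,y^s)\big)=\sum_I\pi_1^\sigma(I)\ip{\sigma(I)}{R^t(I)},
\label{eq:decomp}
\end{equation}
where $I$ ranges over player 1's infosets and $\pi_1^\sigma(I)$ is that player's contribution to the probability of reaching $I$. This is the standard regret decomposition. It follows by replacing $x^s$ with $\sigma$ one infoset at a time, from the root down. The same identity holds for player 2 on the profiles $(x^{s+1},y^s)$.

Put $\hR^t(I)=\nu^t(I)V_p^t(I)$ and $e_t=W_t\sqrt{|\mathcal I|\epsilon^t}$, with $e_0=0$. By perfect recall a traversal visits an infoset of the traverser at most once, so $\nu^t(I)\le W_t$. Equation \eqref{eq:loss} then gives
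\begin{equation}
\|\hR^t-\tR^t\|_2\le e_t.
\label{eq:err}
\end{equation}
If $\nu^t(I)=0$, both vectors are zero.

For any fallback, the positive part $\hR^t_+$ is a nonnegative multiple of $\sigma^{t+1}$, so $\ip{\hR_+^t}{g^{t+1}}=0$. Therefore
\[
\|\tR_+^{t+1}\|_2^2\le\|\tR^t_++w_{t+1}g^{t+1}\|_2^2
\le\|\tR^t_+\|_2^2+2w_{t+1}e_t\Delta\sqrt{|A|}+w_{t+1}^2\Delta^2|A|.
\]
Let $m^t(I)=\max_a\tR^t(I,a)$. If $e_t\le\delta W_t$ for all large $t$, we sum this inequality and use $2\sum_{s<t}w_{s+1}W_s\le W_t^2$ to obtain
\begin{equation}
\limsup_t m^t(I)/W_t\le\big(\delta\Delta\sqrt{|A|}\big)^{1/2}.
\label{eq:rrm}
\end{equation}
Together with \eqref{eq:decomp}, this bounds asymptotic average regret by $O(\epsilon^{1/4})$. The argument does not depend on the order of updates, so it also gives the first row of Table~\ref{tab:summary}.

\subsection{Fictitious Play with Slack}

\begin{lemma}
\label{lem:fp}
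Let $M$ be a matrix with entries in $[0,1]$ and with $N$ rows and columns in total. Let $x(s),y(s)$ be mixed strategies, measurable in $s\in[0,1]$, and set $F(s)=M\int_0^sy$ and $H(s)=M^\top\int_0^sx$. Suppose that for some $\kappa>0$ and all $s$,
\[
\max F(s)-\ip{x(s)}{F(s)}\le\kappa,\qquad\ip{y(s)}{H(s)}-\min H(s)\le\kappa.
\]
Then $\max F(1)-\min H(1)\le14N\kappa^{1/(2N)}$.
\end{lemma}

\begin{proof}
Let $h=3\sqrt\kappa$. We may assume $h\le1$, since otherwise the bound exceeds $1$. By Markov's inequality, $x(s)$ puts mass at most $\sqrt\kappa$ on rows more than $\sqrt\kappa$ below $\max F(s)$. Move this mass to a maximizing row, and treat $y(s)$ in the same way. Call the results $x',y',F',H'$. Each entry of $F$ and $H$ moves by at most $\sqrt\kappa$.

Call row $i$ \emph{active} at $s$ if $F'_i(s)\ge\max F'(s)-h$, and column $j$ active if $H'_j(s)\le\min H'(s)+h$. Then $x'(s)$ and $y'(s)$ use only active strategies. Let $D=\max F'-\min H'$ and fix an integer $k\ge1$.

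We claim that if at most $r+2$ strategies are ever active during a closed interval of length $L\ge hk^r$, then $D$ increases over that interval by at most $4rL/k$. For $r=0$, one row and one column are played and attain the two extrema throughout, so $D$ is constant.

For $r\ge1$, let $s_0$ be the start of the interval and cut the interval into $k$ equal pieces. Call a piece \emph{full} if $r+2$ distinct strategies are active during it. By induction, a piece that is not full adds at most $4(r-1)L/k^2$. If there is a full piece, let $s$ be the end of the last one. Every row played in $[s_0,s]$ was active at some time in that piece. Differences between entries of $F'$ are $1$-Lipschitz, so at time $s$ each such row is within $h+L/k\le2L/k$ of the maximum. The same holds for columns and the minimum. Let $\bar x,\bar y$ be the averages of $x',y'$ over $[s_0,s]$. Then
\[
D(s)-\frac{4L}k\le\ip{\bar x}{F'(s)}-\ip{\bar y}{H'(s)}
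=\ip{\bar x}{F'(s_0)}-\ip{\bar y}{H'(s_0)}\le D(s_0).
\]
The equality holds because both inner products grow by $(s-s_0)\bar x^\top M\bar y$. Adding the at most $k$ remaining pieces proves the claim.

Apply the claim with $r=N-2$, $L=1$ and $k=\lfloor h^{-1/N}\rfloor\ge h^{-1/N}/2$. It gives
\[
\max F(1)-\min H(1)\le8(N-2)h^{1/N}+2\sqrt\kappa\le14N\kappa^{1/(2N)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

\begin{proof}
We work on the almost sure event that $\tR^t-R^t=o(W_t)$. Constants in $O(\cdot)$ depend only on the game.

\emph{Reduction to fictitious play.} Define the slack
\[
S^t=W_t\max\Big\{\max_xu(x,\bar y^t)-u(x^{t+1},\bar y^t),\ \ u(\bar x^t,y^{t+1})-\min_yu(\bar x^t,y)\Big\}.
\]
Suppose that $\limsup_tS^t/W_t<\kappa\Delta$. In the normal form of the game, play $(x^{t+1},y^t)$ during the time interval $(W_{t-1},W_t]$. Against the opponent's cumulative play, $x^{t+1}$ is within $S^t$ of a best response at time $W_t$, and $y^t$ is within $S^{t-1}$ at time $W_{t-1}$, where $S^0=0$. These shortfalls change by at most $\Delta w_t$ within the interval. For large $T$, all shortfalls on $[0,W_T]$ are therefore at most $\kappa\Delta W_T$. After rescaling time and payoffs, Lemma~\ref{lem:fp} gives
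\[
\limsup_TG^T\le14N\Delta\kappa^{1/(2N)}.
\]
It remains to show that $\limsup_tS^t/W_t$ is $O(\epsilon^{1/4})$ in (a) and (b), and zero in (c).

Let $\ell^t(I)=\ip{\sigma^{t+1}(I)}{\tR^t(I)}$. Apply \eqref{eq:decomp} to a best response and to the next iterate, and subtract. This gives
\begin{equation}
S^t\le\sum_{I\in\mathcal I}\Big(\max\{m^t(I),0\}+\max\{-\ell^t(I),0\}\Big)+o(W_t).
\label{eq:slack}
\end{equation}
In (a) and (b) put $\delta=2\sqrt{|\mathcal I|\epsilon}$, so that $e_t\le\delta W_t$ for large $t$. Then \eqref{eq:rrm} gives $\limsup_tm^t/W_t\le O(\epsilon^{1/4})$.

\emph{Part (a).} Fix $I$. Define $\Psi(z)=(\sum_az_a^{-1})^{-1}$ if all $z_a>0$, and $\Psi(z)=0$ otherwise. On the positive orthant $\Psi$ is concave, $\Psi\le\min_az_a$, and the partial derivatives $\Psi^2/z_a^2$ sum to at most $1$. On the whole space $\Psi$ is $1$-Lipschitz in the sup norm and $\min_az_a\le|A|\Psi(z)$.

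Let $z=-\tR^t$, $\hat z=-\hR^t$, $\Psi^t=\Psi(z)$ and $\psi=\max\{2\delta,\sqrt{6\Delta\delta}\}$. Suppose that $t$ is large and $\Psi^t\ge\psi W_t$. By \eqref{eq:err}, $|\hat z_a/z_a-1|\le e_t/\Psi^t\le1/2$ for every $a$. All predictions are then negative and the fallback is used, so \eqref{eq:orth} gives $\sum_ag_a^{t+1}\hat z_a^{-2}=0$. The vector $z-w_{t+1}g^{t+1}$ is positive because $\psi W_t>\Delta w_{t+1}$. Using concavity and the inequality $|(1+\xi)^{-2}-1|\le6|\xi|$ for $|\xi|\le1/2$, we get
\[
\Psi^{t+1}-\Psi^t\le w_{t+1}(\Psi^t)^2\sum_ag_a^{t+1}\big(\hat z_a^{-2}-z_a^{-2}\big)
\le\frac{6\Delta e_t}{\Psi^t}\,w_{t+1}\le\psi w_{t+1}.
\]
So for large $t$, the quantity $\Psi^t-\psi W_t$ does not increase while it is nonnegative. Otherwise it increases by at most $\Delta w_{t+1}$. Hence $\limsup_t\Psi^t/W_t\le\psi=O(\epsilon^{1/4})$.

We now bound $\ell^t$. If $\nu^t(I)=0$ then $\ell^t=0$. Otherwise, if some prediction is nonnegative, only actions with nonnegative predictions are played, and $\ell^t\ge-e_t$. In the remaining case,
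\[
\ip{\sigma^{t+1}}{\hat z}=\frac{\sum_a\hat z_a^{-1}}{\sum_a\hat z_a^{-2}}\le|A|\min_a\hat z_a\le|A|\big(|A|\Psi^t+e_t\big).
\]
In all cases $\ell^t\ge-|A|^2\Psi^t-(|A|+1)e_t$. Equation \eqref{eq:slack} now gives the required bound.

\emph{Part (b).} With the argmax fallback, $\ell^t\ge-e_t$ if some prediction is positive, and $\ell^t\ge m^t-2e_t$ otherwise. Also $\ip{\sigma^{t+1}}{\tR^{t+1}}=\ell^t$ by \eqref{eq:orth}. Thus in any game, for all $t\ge0$,
\begin{equation}
m^{t+1}\ge\ell^t\ge\min\{m^t,0\}-2e_t.
\label{eq:argmax}
\end{equation}
In a matrix game, a player's term in $S^t$ equals $m^t-\ell^t+o(W_t)$. This is at most $\max\{m^t,0\}+2e_t+o(W_t)$, as required.

\emph{Part (c).} Since $W_t\le tw_t$, the hypothesis gives $e_t=o(w_t)$. Iterating \eqref{eq:argmax} from $m^0=0$ shows that $m^t$ and $\ell^t$ are at least $-2\sum_{s\le t}e_s=-o(W_t)$. Equation \eqref{eq:rrm} holds for every $\delta>0$, so $m^t=o(W_t)$. By \eqref{eq:slack}, $S^t=o(W_t)$.
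\end{proof}

\subsection{The Iterations before $\tau$}

Call a pure strategy \emph{essential} if some optimal mixed strategy gives it positive probability.

\begin{lemma}
\label{lem:warm}
Let $\delta,\rho>0$ and let $\tau$ be sufficiently large. Suppose that the argmax fallback is used and the trainer is exact for $t<\tau$. Then with probability at least $1-\rho$, whatever the trainer does afterwards:
\begin{enumerate}
\item[(i)] $\tR^\tau(I,a)\le\delta W_\tau$ for all $I$ and $a$;
\item[(ii)] $\tR^\tau(I,a)\ge-\delta W_\tau$ whenever an essential strategy plays to reach $I$ and picks $a$ there;
\item[(iii)] against the opponent's average strategy at time $\tau$, every essential strategy earns within $\delta$ of its player's equilibrium payoff.
\end{enumerate}
With any other fallback, the same conclusions hold for some trainer that has $\epsilon^t\le\delta^2$ for $t<\tau$.
\end{lemma}

\begin{proof}
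Consider the run that is exact forever. By Theorem~\ref{th:upper}(c) and its proof, almost surely $G^t\to0$ and $m^t(I)=o(W_t)$ for every $I$. Every limit point of the opponent's average is then optimal. So the payoff of an essential strategy $\sigma$ against that average tends to the equilibrium payoff, as does the payoff of a best response.

The left side of \eqref{eq:decomp} for $\sigma$ is therefore $R_p^t-o(W_t)$. Applying \eqref{eq:decomp} to the strategy that maximizes $R^t(I,\cdot)$ at every infoset shows that $R_p^t\ge-o(W_t)$. Each term on the right side for $\sigma$ is at most $o(W_t)$, so each is also at least $-o(W_t)$. Thus for large $\tau$, statements (i)--(iii) hold at time $\tau-1$ with $\delta/2$ in place of $\delta$, with probability at least $1-\rho$. One more iteration changes the normalized quantities by $O(1/\tau)$.

In the exact run, \eqref{eq:argmax} gives $m^t\ge0$ for all $t$. So whenever the fallback is used, it selects an entry equal to zero, where we set the table to zero at unvisited infosets. A trainer that raises this entry to $\delta$ produces the same strategies without using the fallback.
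\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Let $\delta=\sqrt\epsilon/8$, so that the amount subtracted is $\lambda_t=4\delta\tau/t$. Three entries at two equally weighted infosets are perturbed. Hence $\epsilon^t=\frac32\lambda_t^2\le\epsilon\tau^2/t^2$ for $t\ge\tau$.

Take $\tau>2/\delta$ and large enough for Lemma~\ref{lem:warm}. All pure strategies of TRPS are essential, so with probability at least $1-\rho$ we have $|\tR^\tau(I,a)|\le\delta W_\tau$ for all $I,a$. On this event we show that
\[
x^t=y^t=(\text{rock},(-1)^t)\quad\text{for all }t>\tau,
\]
by induction in the order $x^{\tau+1},y^{\tau+1},x^{\tau+2},\dots$

Consider an iteration $s>\tau$ that follows this pattern. Player 1 faces the coin $(-1)^s$ and wants to match it. Player 2 faces the coin $(-1)^{s+1}$ and wants to differ from it. For either player, coin $a$ is worth $a(-1)^s$ and the current strategy is worth $1$. The stored advantages are $(0,0,-2)$ for rock, paper and scissors, and $a(-1)^s-1$ for coin $a$.

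Put $\phi=1-W_\tau/W_t\ge0$ and $\omega=W_t^{-1}\sum_{\tau<s\le t}(-1)^sw_s$. The weights are nondecreasing, so $|\omega|\le w_t/W_t\le2/t<\lambda_t/4$. The samples up to time $\tau$ contribute at most $\delta W_\tau/W_t\le\lambda_t/4$ in absolute value to each entry. Up to this contribution, the exact table for $t\ge\tau$ is
\[
V_*^t(I_0)=(0,0,-2\phi),\qquad V_*^t(I_1,a)=-\phi+a\omega.
\]
After $\lambda_t$ is subtracted, each perturbed entry is negative and strictly below the unperturbed entry at the same infoset. If the unperturbed entry is positive, regret matching selects it. If not, the argmax fallback selects it. The next strategy is therefore $(\text{rock},(-1)^{t+1})$, which completes the induction.

After time $\tau$ each player earns the largest possible payoff on its own traversals, so its total regret cannot increase. Both average strategies pick rock with probability tending to $1$. Paper beats rock, so $G^T\to2$.
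\end{proof}

\subsection{Proof of Corollary \ref{cor:open}}

\begin{proof}
Multiply the payoffs of unequal throws in TRPS by $1-\eta/2$. The value is still zero. Comparing an optimal strategy against paper, scissors and rock with a fair coin gives
\[
\Pr(\text{scissors})\ge\Pr(\text{rock})\ge\Pr(\text{paper})\ge\Pr(\text{scissors}).
\]
Comparing it against rock with each fixed coin then shows that its own coin is fair. So the equilibrium is unique and fully mixed.

Take a small open neighborhood of this payoff function, of radius less than $\eta/8$. By upper semicontinuity of the equilibrium set, each game in it has a fully mixed equilibrium, so Lemma~\ref{lem:warm}(ii) covers all entries. The $2\times2$ tie-break also has a fully mixed equilibrium. Its mean coins $\mu_1,\mu_2$ tend to zero as the neighborhood shrinks.

Prescribe rock and the coin $(-1)^t$ for $t>\tau$, with one change. Group these iterations into consecutive pairs. In the $j$th pair, player $p$ plays $\operatorname{sign}\mu_p$ twice if $\lfloor j|\mu_p|\rfloor>\lfloor(j-1)|\mu_p|\rfloor$. Over any $L$ consecutive iterations, the coins of player $p$ then sum to $\mu_pL+O(1)$. The difference between a player's two coin advantages is an affine function of the opponent's coin that vanishes at the opponent's equilibrium mean. Its sum over any interval is therefore $O(1)$.

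Rock has advantage zero. Consider the advantage of paper, the advantage of scissors, and the mean of the two coin advantages. Each is at most $-\eta/4$ on iterations unaffected by the change, and at most $3$ on the others. Among $L$ consecutive iterations, at most $2(|\mu_1|+|\mu_2|)L+O(1)$ are affected. For a small enough neighborhood, the sum of each of these three quantities over any interval is bounded above by a constant.

A weighted sum over $(\tau,t]$ is a nonnegative combination of unweighted sums over intervals ending at $t$, with coefficients totalling $w_t$. So the samples after $\tau$ contribute at most $O(1/t)$ to paper, to scissors and to the mean of the coin entries, and they change the difference of the coin entries by $O(1/t)$. The constants do not depend on $\tau$. For large $\tau$, subtracting $\lambda_t$ from the three entries not prescribed for iteration $t+1$ enforces the prescription, as in the proof of Theorem~\ref{th:main}. Paper beats rock by at least $1-\eta$, so $\liminf_TG^T\ge2-2\eta$.
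\end{proof}

\subsection{Proof of Theorem \ref{th:linear}}

\begin{proof}
We show by induction that $x^t$ and $y^t$ pick rock and then the coin $(-1)^{t+1}$. For $t=1$ this is the tie-breaking rule.

On an iteration $s$ that follows the pattern, either traverser values coin $a$ at $a(-1)^{s+1}$ after rock, and at $1-2\eta-\eta a(-1)^{s+1}$ after paper. Its current strategy is worth $1$. Let $\omega_t=W_t^{-1}\sum_{s\le t}(-1)^{s+1}w_s$. Whatever was played at $I_2$, the exact table satisfies
\[
V_*^t(I_0,\text{rock})=0,\quad V_*^t(I_0,\text{paper})\le-\eta,\quad
V_*^t(I_1,a)=-1+a\omega_t,\quad V_*^t(I_2,a)=v-\eta a\omega_t
\]
for some number $v$. For both weightings $|\omega_t|\le1/t$, with $\omega_t>0$ for odd $t$ and $\omega_t\le0$ for even $t$.

The three infosets have equal weight and the five features are orthogonal. Least squares therefore fits $I_0$ exactly and returns $\theta_3=-1$ and $\theta_4=v$. It chooses $\theta_5$ to minimize $(\frac\eta2\theta_5-\omega_t)^2+(\theta_5+\eta\omega_t)^2$, which gives
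\[
\theta_5=-\frac{\eta/2}{1+\eta^2/4}\,\omega_t.
\]
No prediction at $I_0$ or $I_1$ is positive. The fallback selects rock, and then the coin $-1$ if $t$ is odd and $+1$ if $t$ is even. This completes the induction.

The excess loss is at most its value at $\theta_5=0$, which is $\frac23(1+\eta^2)\omega_t^2\le1/t^2$. Each player always earns the largest possible payoff on its own traversals, so $R_p^T\le0$. Paper with a fair coin earns $1-2\eta$ against either average strategy, so $G^T\ge2-4\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:uniform}}

\begin{proof}
Let $\delta=\sqrt{\epsilon/18}$ and $\lambda_t=3\delta(\tau/t)^{1/4}$. Before $\tau$, use the trainer of Lemma~\ref{lem:warm}. For $t\ge\tau$, add $(-1)^{t+1}\lambda_t$ to the first entry of the exact table and subtract $\lambda_t$ from the second. Then $\epsilon^t=2\lambda_t^2\le\epsilon$ for $t\ge\tau$, and $\epsilon^t\to0$.

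The first action of each player is optimal, so Lemma~\ref{lem:warm}(ii) applies to it. By \eqref{eq:azuma}, the probability that $|Z^t-Z^\tau|>\lambda_tW_t/3$ for some entry and some $t>\tau$ is at most $8\sum_{t>\tau}\exp(-\delta^2\sqrt{\tau t}/64)$. This tends to zero as $\tau$ grows. So for large $\tau$, with probability at least $1-\rho$, no such deviation occurs and the conclusions of the lemma hold.

On this event we claim that, for $t>\tau$, both $x^t$ and $y^t$ are the first action when $t$ is even and uniform when $t$ is odd. Under this pattern, either player's instantaneous regrets are $(0,-1)$ on even iterations and $(0,0)$ on odd iterations. Hence the first entry of the exact table has absolute value at most $2\lambda_t/3$, and the second entry is at most $2\lambda_t/3$. After the perturbation the second entry is negative, and the first is positive exactly when $t+1$ is even. The claim follows by induction.

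Total regrets do not increase after $\tau$. Both average strategies tend to $(3/4,1/4)$, and this profile has total exploitability $1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{th:any}}

Let $a^t,b^t\in\{1,\dots,n\}$ be given for $t>\tau$. Let $P_i^t$ be the total weight of the iterations $s\in(\tau,t]$ with $a^s=i$, and define $Q^t$ from the $b^s$ in the same way. The next lemma shows that the coins can cancel the regret of any such sequences.

\begin{lemma}
\label{lem:coins}
If $\tau\ge34$, there are coins $c_t,d_t$ such that, when $x^t=(a^t,c_t)$ and $y^t=(b^t,d_t)$ are played in $\mathrm{HS}_n$ for $t>\tau$, the regret accumulated over $(\tau,t]$ is
\[
Q_i^t-\max Q^t+O(w_t)\ \text{ for row }(i,c),\qquad
\min P^t-P_j^t+O(w_t)\ \text{ for column }(j,d).
\]
The implied constants are absolute.
\end{lemma}

\begin{proof}
All sums are over $s\in(\tau,t]$. Define $\hat P^t$ like $P^t$, with $a^{s+1}$ in place of $a^s$. Shifting a bounded sequence by one index changes its weighted sum by $O(w_t)$, so $\hat P^t=P^t+O(w_t)$. Put
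\[
\mu_1^t=\max Q^t-\sum w_su(x^s,y^s),\qquad\mu_2^t=\sum w_su(x^{s+1},y^s)-\min\hat P^t.
\]
The two regrets in the statement equal
\[
\mu_1^t+Q_i^t-\max Q^t+4c\sum w_sd_s\qquad\text{and}\qquad
\mu_2^t+\min\hat P^t-\hat P_j^t-4d\sum w_sc_{s+1}.
\]
It suffices to keep $\mu_1^t$, $\mu_2^t$, $\sum w_sc_s$ and $\sum w_sd_s$ of order $w_t$.

Let $\alpha_s=c_sd_s$ and $\beta_s=-c_{s+1}d_s$. Once $c_{\tau+1}=1$ is fixed, these signs can be chosen freely. They determine the coins through $d_s=\alpha_sc_s$ and $c_{s+1}=-\alpha_s\beta_sc_s$. Iteration $s$ changes $\mu_1$ by $-4w_s\alpha_s$ and $\mu_2$ by $-4w_s\beta_s$, each up to an error of at most $w_s$.

Work in blocks of six iterations. For the block that follows iteration $t$, let $\alpha$ and $\beta$ be the signs of $\mu_1^t$ and $\mu_2^t$, with $\operatorname{sign}0=1$. Let $(\alpha_s,\beta_s)$ run through
\[
(\alpha,\beta),\ (\alpha,\beta),\ (\alpha,\alpha),\ (\alpha,\beta),\ (\alpha,\beta),\ (\alpha,\alpha).
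\]
The first three steps multiply $c$ by $-1$, so the coins in the second half of a block are the negatives of those in the first half. A complete block contributes $0$ to each weighted coin sum if $w_s=1$, and at most $9$ in absolute value if $w_s=s$. Both coin sums are therefore $O(w_t)$.

For each player, at least four of the six signs agree with the sign of $\mu_p^t$. So the change in $\mu_p$ over the block, multiplied by that sign, is at most
\[
6w_{t+6}-4(4w_{t+1}-2w_{t+6})=14w_{t+6}-16w_{t+1}\le0.
\]
Each iteration changes $\mu_p$ by at most $5w_s$. By induction, $|\mu_p^t|\le30w_t$ at the ends of blocks, and $|\mu_p^t|\le60w_t$ at all times.
\end{proof}

We use the following result of \citet[Theorem 2 and Remark 2]{DP14}. For each $n\ge2$ there is a sequence $(i_k,j_k)_{k\ge1}$ in $\{1,\dots,n\}^2$ with these properties. Let $X(k)$ and $Y(k)$ count the occurrences of each index among $i_1,\dots,i_k$ and among $j_1,\dots,j_k$. Then $i_k$ maximizes $Y(k-1)$, $j_k$ minimizes $X(k-1)$, and
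\[
\gamma_k:=\max Y(k)-\min X(k)=\Theta(k^{1-1/n}),
\]
with constants depending on $n$. Since $\max Y(k)\ge k/n\ge\min X(k)$, both $X(k)/k$ and $Y(k)/k$ tend to the uniform vector.

\begin{proof}[Proof of Theorem \ref{th:any}]
Let $\delta=\delta_n\sqrt\epsilon$, where $\delta_n\le(72n)^{-1/2}$ is a small constant depending on $n$. Before $\tau$, use the trainer of Lemma~\ref{lem:warm}, and work on the event given there. All actions of $\mathrm{HS}_n$ are essential.

\emph{The schedule for (a).} The \emph{spread} of a vector is its largest entry minus its smallest. Let $k_0=\lceil1/\delta\rceil$, and choose $J\ge k_0$ so that $X(J)$ and $Y(J)$ have spread at most $\delta J/2$.

Divide the iterations after $\tau$ into consecutive epochs of $J$ stages each. For the epoch that follows iteration $t_0$, set $B=\delta W_{t_0}$. Stage $k$ consists of the iterations with
\[
(k-1)B<W_t-W_{t_0}\le kB,
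\]
and on these we set $(a^t,b^t)=(i_k,j_k)$. The coins are those of Lemma~\ref{lem:coins}. Each stage has weight $B+o(B)$. Here and below, $o(\cdot)$ refers to $\tau\to\infty$ with $n$, $\delta$ and $J$ fixed. It is uniform over epochs because $w_t/W_t\le2/\tau$.

At the start of each epoch, $P^{t_0}$ and $Q^{t_0}$ have spread at most $B$. This is trivial for the first epoch. If it holds for an epoch ending at $t_1$, the spreads at $t_1$ are at most $B+\delta JB/2+o(B)$. This is below $\delta W_{t_1}=B+\delta JB-o(B)$, so it holds for the next epoch.

\emph{The trainer.} Suppose that iteration $t+1$ lies in stage $k$. Up to $o(B)$, the vector $Q^t$ is the sum of $Q^{t_0}$, the vector $BY(k-1)$, and an amount between $0$ and $B$ in coordinate $j_k$. Since $i_k$ maximizes $Y(k-1)$,
\[
\max Q^t-Q^t_{i_k}\le2B+o(B)\le3\delta W_t.
\]
In the same way $P^t_{j_k}-\min P^t\le3\delta W_t$.

Assume that the schedule has been followed so far, so that the samples after $\tau$ have no noise. By Lemmas~\ref{lem:warm} and~\ref{lem:coins}, for large $\tau$ every entry of either exact table is at most $2\delta$, and the entry of the action scheduled next is at least $-5\delta$. Let the trainer output $\delta$ for that action and $\min\{V_*^t,0\}$ for all others. Regret matching then plays the scheduled action, and the fallback is not used. Each of the $2n$ entries has error at most $6\delta$, so $\epsilon^t\le72n\delta^2\le\epsilon$. Outside our event, the trainer returns the exact table whenever this output would have excess loss above $\epsilon$. Lemma~\ref{lem:coins} also gives $R_p^T\le R_p^\tau+O(w_T)$.

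\emph{Exploitability.} Let $T$ be the last iteration of stage $k_0$ in any epoch. The vectors $P^{t_0}$ and $Q^{t_0}$ have equal means and spread at most $B$. Hence
\[
\max Q^T-\min P^T\ge B\gamma_{k_0}-2B-o(B).
\]
Let player 1 respond with an index maximizing $Q^T$ and player 2 with an index minimizing $P^T$, each with a fair coin. By Lemma~\ref{lem:warm}(iii), the iterations up to $\tau$ contribute at least $-2\delta W_\tau\ge-2B$ to the resulting lower bound on $W_TG^T$. Therefore $W_TG^T\ge B(\gamma_{k_0}-5)$ for large $\tau$. Since $W_T\le(1+k_0\delta)W_{t_0}\le3W_{t_0}$,
\[
G^T\ge\delta(\gamma_{k_0}-5)/3.
\]
For small enough $\delta_n$, the right side is at least $\delta^{1/n}$ times a positive constant depending only on $n$. This occurs once in every epoch, which proves (a).

\emph{Part (b).} Set $(a^{\tau+k},b^{\tau+k})=(i_k,j_k)$ for all $k\ge1$, with the coins of Lemma~\ref{lem:coins}. Now $a^{t+1}$ maximizes $Q^t$ and $b^{t+1}$ minimizes $P^t$. For large $\tau$, every entry of the exact table is at most $2\delta\tau/t$, and the scheduled entry is at least $-2\delta\tau/t$. Use the same trainer, with output $\delta\tau/t$ for the scheduled action. Then $\epsilon^t\le\epsilon\tau^2/t^2$ for $t\ge\tau$, and $R_p^T\le R_p^\tau+O(1)$. The same responses as before give $TG^T\ge\gamma_{T-\tau}-O(\tau)$, so $G^T=\Omega(T^{-1/n})$.
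\end{proof}

\end{document}
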